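\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{dfn}{Definition}[section]
\newtheorem{asn}{Assumption}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{Nonidentification Without Normal Components in\\ Linear Regressions with Errors in all Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the coefficients of a linear errors-in-variables model are not identified, the accepted explanation is that a normal component can be moved between the regressors and the errors. This is known without tail conditions for one regressor, and for several regressors when the errors have exponential moments. We show that with two or more regressors the explanation depends on the tails, and we locate the boundary. For a regular weight $\omega$, it is valid for all errors with $E[e^{\omega(|\eta|)}]<\infty$ if and only if $\int_1^\infty\omega(x)x^{-2}dx=\infty$. When the integral converges, every nonempty compact subset of the open unit simplex is the exact identified set of a model in which no error, and not the vector of regressors either, has a normal component. All moments in these models are finite, and they are the same whether or not the coefficients are identified.
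\end{abstract}

\section{Introduction}\label{se:intro}

In a linear regression with independent errors in all the variables, failures of identification are attributed to the normal distribution. \cite{reiersol} proves that the slope on a single regressor is unidentified exactly when the regressor is normal and one of the two errors has a normal component. \cite{benmoshe} takes up the model with $p$ regressors. He shows that observationally equivalent models differ by a transfer of normal components between the regressors and the errors. His argument establishes the transfer for characteristic functions near the origin, and extends it to all frequencies by assuming that the errors have exponential moments. He also points out that this assumption can be dropped when $p=1$. We ask whether it can be dropped when $p\geq2$, and what the identified set can look like if it cannot.

Our main result is that the assumption cannot be dropped, and that without it the identified set can have any shape. Let $p\geq 2$ and let $K$ be a nonempty compact set of positive coefficient vectors whose entries sum to one. We construct a distribution of the observables whose identified set is exactly $K$. With two regressors, for instance, the identified set can be two points or a Cantor set. The observables have no normal component, so in every model that generates them there is nothing to transfer. The tails of the unobservables can be as thin as $e^{-|x|^{\alpha}}$ for any $\alpha<1$, or even $e^{-|x|/\ln^2|x|}$.

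Our second result shows that this range of tails is exact. The construction works under the restriction $E[e^{\omega(|\eta|)}]<\infty$ whenever $\int_1^\infty\omega(x)x^{-2}dx$ converges. If the integral diverges then normal transfers are the only source of nonidentification. In that case identified sets are much more restricted. With two regressors they have finitely many connected components, and with $p$ regressors at most about $p-\sqrt{2p}$ coefficients can have an arbitrary identified set, against $p-1$ under the heavier tails.

The construction uses characteristic functions that live on widely separated frequency bands. On each band the regressors and errors exchange a Gaussian factor with a \emph{complex} variance, and the variance changes from band to band. Moving the coefficients then acts on small oscillations in the error densities as the free Schr\"odinger equation does. We arrange for the oscillations to come into focus at the coefficient values that we wish to exclude, where they become too tall to fit under a probability density.

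Much of the literature identifies the coefficients by ruling out normal linear combinations of the regressors \citep[e.g.,][]{kapteyn,bekker}, or by rank conditions on higher moments \citep[e.g.,][]{erickson}. Those results are unaffected. In our examples some linear combinations of the regressors are normal, but they cannot be split off as independent summands. \cite{klepper} describe what second moments reveal about the coefficients. \cite{forre} gives a recent account of normal components in the related model of independent component analysis. Light tails replace nonvanishing of characteristic functions in \cite{evdokimov}, who study repeated measurements, and in \cite{gassiat}, who restrict the tails of the signal.

Several of our tools are classical. Distinct characteristic functions can agree near the origin, and factors cannot be cancelled from a convolution when characteristic functions vanish on intervals (\citealp[Section XV.2a]{feller}). \cite{szekely} give examples of this kind for linear combinations of independent variables, and \cite{benmoshe} cites them when discussing his assumption. Such examples leave the \emph{distributions} of the unobservables undetermined. By Reiers\o l's theorem they have no effect on the criterion for the \emph{coefficient} when $p=1$, and we know of no earlier work that determines their effect when $p\geq2$. The integral condition is the one in the theorems of Denjoy--Carleman and \cite{ingham}. Superposing solutions that focus at prescribed times is a familiar device in the study of dispersive equations \citep[e.g.,][]{bona}. The new steps are the use of focusing to control identification, and an inequality that excludes every competing model even though its characteristic functions are partly unrestricted between the bands.

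Section \ref{se:id} states the identification results, Section \ref{se:est} draws a consequence for estimation, and Section \ref{se:con} concludes. Proofs are in the appendix.

\medskip
\noindent\textbf{Notation.} Bold symbols are column vectors or matrices, $\bm 1$ is a vector of ones, and $\bm A\succeq\bm B$ means that $\bm A-\bm B$ is positive semidefinite. The characteristic function of $\bm V$ is $\phi_{\bm V}(\bm s)=E[e^{i\bm s'\bm V}]$ and its covariance matrix is $\bm\Sigma_{\bm V}$. A prime on a vector denotes transposition without conjugation. The inverse Fourier transform of $g$ is $\check g(x)=g^\vee(x)=(2\pi)^{-1}\int g(t)e^{-itx}dt$, and $\|g\|_*=\sup_x|\check g(x)|$. Complex powers are principal values, and $C$ denotes constants whose value may change.

\section{Identification}\label{se:id}

The observables $\bm W=(\bm X',Y)'$ are generated by
\begin{align}
\bm X=\bm X^*+\bm\eta,\qquad Y=\bm\beta'\bm X^*+\eps, \label{eq:model}
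\end{align}
where $\bm X^*$ and $\bm\eta$ take values in $\R^p$. We write $n=p+1$ and $\eta_n=\eps$, and refer to $\eta_1,\ldots,\eta_n$ as the errors.

\begin{asn}\label{as:main}
$\bm X^*,\eta_1,\ldots,\eta_n$ are mutually independent, with zero means and finite variances. The matrix $\bm\Sigma_{\bm X^*}$ is positive definite and no entry of $\bm\beta$ is zero.
\end{asn}

A \emph{structure} is a vector $\bm\beta$ together with distributions of the unobservables that satisfy Assumption \ref{as:main}. The \emph{identified set} $\Theta$ consists of the coefficient vectors of all structures that generate the distribution of $\bm W$. Its projection on the first $k$ coordinates is $\Theta_k$. No tail condition is imposed on the structures that enter this definition.

\begin{dfn}
A random vector has a normal component if it is distributed as the sum of two independent random vectors, one of which is normal with a nonzero, possibly singular, covariance matrix.
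\end{dfn}

Given a structure and a second coefficient vector $\wt{\bm\beta}$ with nonzero entries, put $\bm b=\bm\beta-\wt{\bm\beta}$ and
\begin{align}
d_j=(\bm\Sigma_{\bm X^*}\bm b)_j/\wt\beta_j\quad(j\leq p),\qquad d_n=-\bm\beta'\bm\Sigma_{\bm X^*}\bm b. \label{eq:d}
\end{align}
A structure with coefficients $\wt{\bm\beta}$ is a \emph{normal transfer} of the given one if, for all $\bm u$ and $t$,
\begin{align}
\phi_{\wt{\bm X}^*}(\bm u)=\phi_{\bm X^*}(\bm u)\exp\Big(-\frac12\sum_{j\leq p}d_ju_j^2\Big),\qquad
\phi_{\wt\eta_j}(t)=\phi_{\eta_j}(t)\,e^{d_jt^2/2}\quad(j\leq n). \label{eq:transfer}
\end{align}
The following lemma records the part of the argument in \cite{benmoshe} that needs no tail condition.

\begin{lma}\label{lma:local}
Any two observationally equivalent structures satisfy \eqref{eq:transfer} in a neighborhood of the origin. If $\Theta$ lies in no affine hyperplane then $\bm X^*$ is jointly normal.
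\end{lma}

Whether \eqref{eq:transfer} also holds away from the origin depends on the tails, which we measure as follows.

\begin{dfn}
A weight is a continuous, increasing and concave function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, that is continuously differentiable on $(0,\infty)$ and for which $x\omega'(x)$ increases strictly to infinity. A random variable $V$ is $\omega$-light if $E[e^{\omega(|V|)}]<\infty$. We write
\[
\mathcal I(\omega)=\int_1^\infty\frac{\omega(x)}{x^2}\,dx .
\]
\end{dfn}

An $\omega$-light variable has moments of all orders. Exponential moments correspond to $\omega(x)=\lambda x$, for which $\mathcal I(\omega)=\infty$. For $\omega(x)=x^\alpha$ with $0<\alpha<1$ the integral is finite. For $\omega(x)=x/\ln^{a}(c+x)$, with $a>0$ and $c$ large, it is finite if and only if $a>1$.

Let $\Delta=\{\bm\beta\in(0,\infty)^p:\bm1'\bm\beta=1\}$ be the open unit simplex. The next theorem is our main result.

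\begin{thm}\label{th:main}
Let $p\geq2$, let $\omega$ be a weight with $\mathcal I(\omega)<\infty$, and let $K$ be a nonempty compact subset of $\Delta$. There is a distribution of $\bm W$ with the following properties.
\begin{enumerate}[(i)]
\item The identified set is $\Theta=K$.
\item For every $\bm\beta\in K$ it is generated by a structure with coefficients $\bm\beta$ whose regressors and errors are all $\omega$-light and have positive densities.
\item $\bm W$ has no normal component. Consequently, in every structure that generates it, neither $\bm X^*$ nor any error has a normal component.
\end{enumerate}
\end{thm}

Theorem 2.1(i) of \cite{benmoshe} implies that if $\bm\beta$ is not identified then some normal combination $\bm b'\bm X^*$ is independent of $p-1$ complementary combinations. This would give $\bm X^*$ a normal component. Taking $K$ with more than one point shows that the implication fails for every $p\geq2$ when exponential moments are weakened to $\omega$-lightness with $\mathcal I(\omega)<\infty$. Taking $K$ finite gives models in which $\bm\beta$ is locally identified and has any prescribed number of rivals.

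We outline the proof, which is in Section \ref{ap:main}. For $\bm\beta\in\Delta$ let
\[
\bm Q_{\bm\beta}=\diag(1/\beta_1,\ldots,1/\beta_p)-\bm1\bm1'.
\]
By the Cauchy--Schwarz inequality $\bm Q_{\bm\beta}\succeq\bm0$, and its kernel is spanned by $\bm\beta$. Such matrices are standard in the analysis of second moments \citep[Proposition 8 of the arXiv version]{ning}. We take $\bm X^*=\bm G+U\bm1$ with $\bm G\sim N(\bm0,\bm Q_{\bm\beta})$, so that $\bm\beta'\bm X^*=U$. For every complex number $\zeta$,
\begin{align}
\exp\Big(-\frac\zeta2\bm v'\bm Q_{\bm\beta}\bm v\Big)\prod_{j\leq p}\exp\Big(\frac{\zeta v_j^2}{2\beta_j}\Big)=\exp\Big(\frac\zeta2(\bm1'\bm v)^2\Big), \label{eq:key}
\end{align}
and the right side does not involve $\bm\beta$. The first factor will belong to the regressors and the others to the errors. Near the origin we use $\zeta=1$, as Lemma \ref{lma:local} requires. On a distant band we use $\zeta=1/(1+iT)$ with $T$ large. This makes $\bm G$ and $U$ dependent, and it adds to the density of $\eta_j$ an oscillation whose envelope approximately solves the Schr\"odinger equation with time $1/\beta_j$. The data determine only the product of the amplitudes of the oscillations. If at least one envelope is flat at $\bm\beta$ then that error can carry a large amplitude, and a structure exists. If all $p$ envelopes are in focus then no structure exists. Each band removes one small set of coefficients in this way, and countably many bands remove the complement of $K$.

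The next theorem describes the other side of the boundary. Recall that a set is semialgebraic if it is defined by finitely many polynomial equations and inequalities.

\begin{thm}\label{th:light}
Let $\omega$ be a weight with $\mathcal I(\omega)=\infty$. Consider a structure in which either all the regressors, or all but at most one of the errors, are $\omega$-light.
\begin{enumerate}[(i)]
\item Every observationally equivalent structure is a normal transfer of this one. If $\bm\beta$ is not identified then $\bm X^*$ and at least one of the errors have normal components.
\item If the affine hull of $\Theta$ has dimension at least $p-1$ then $\Theta$ is semialgebraic. In particular, when $p=2$ the set $\Theta$ has finitely many connected components.
\item Let $1\leq k\leq p$ satisfy $(n-k)^2\leq n+k$. Then $\Theta_k$ is not a finite set of more than $n^2$ points whose coordinates, taken together, are algebraically independent over $\mathbb Q$.
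\end{enumerate}
\end{thm}

Part (i) follows the argument of \cite{benmoshe}, with quasianalytic continuation in place of analytic continuation. It also explains why one regressor is special. When $p=1$, nonidentification makes the regressor normal by Lemma \ref{lma:local}, so the tail condition holds automatically.

Almost every finite configuration of points has algebraically independent coordinates. Part (iii) therefore says that $\Theta_k$ can be arbitrary only if $(n-k)^2>n+k$. This is the bound of \cite{ledermann} for $k$ factors and $n$ observed variables, and it excludes $k=p-1$ for every $p\geq2$. We use it only as an upper bound, to show that normal transfers cannot produce the sets in Theorem \ref{th:main}. The two theorems combine into a dichotomy.

\begin{cor}\label{co:dich}
Let $p\geq2$ and let $\omega$ be a weight. The following are equivalent.
\begin{enumerate}[(a)]
\item $\mathcal I(\omega)<\infty$.
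\item There is a structure with $\omega$-light errors in which $\bm\beta$ is not identified and no error has a normal component.
\item Every nonempty compact subset of $(0,\infty)^{p-1}$ equals $\Theta_{p-1}$ for some structure with $\omega$-light errors.
\end{enumerate}
The dimension $p-1$ in (c) is the largest possible, since some nonempty finite subsets of $(0,\infty)^p$ are not the identified set of any structure.
\end{cor}

\section{Estimation}\label{se:est}

Estimators for \eqref{eq:model} commonly use higher moments \citep{erickson} or weight the characteristic function toward low frequencies \citep{benmoshe}. The information that determines $\Theta$ in Theorem \ref{th:main} is in neither place.

\begin{cor}\label{co:est}
Let $p\geq2$, $\mathcal I(\omega)<\infty$, and let $K_0\subset\Delta$ be nonempty and compact. There is a distribution $P_0$ with the following property. For every nonempty compact $K\subset K_0$ and all $R,\delta>0$, the distribution in Theorem \ref{th:main} can be chosen within total variation distance $\delta$ of $P_0$, and with the same characteristic function as $P_0$ on $[-R,R]^n$.
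\end{cor}

All these distributions have the same moments. Choosing $K$ to be a single point shows that each vector in $K_0$ is the point identified coefficient vector of a model with those moments. Further, at any fixed sample size, no test of $\Theta=K$ against $\Theta=K'$, for nonempty compact $K,K'\subset K_0$, has worst-case power above its size. This remains true if normal components are assumed away.

\section{Conclusion}\label{se:con}

Reiers\o l's link between nonidentification and normal components extends to several regressors only under an additional condition. Among tail conditions given by a weight, divergence of $\mathcal I(\omega)$ is necessary and sufficient. When the integral converges, $p-1$ coefficients can have any compact identified set in the positive orthant, with no normal component anywhere in the model. In our examples the characteristic functions of all $p+1$ errors vanish on intervals, while Theorem \ref{th:light} shows that one error with unrestricted tails does no harm. We have not determined what happens in the intermediate cases.

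\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lma:local}}\label{ap:local}

Let $\bm S=(\bm X^{*\prime},\bm\beta'\bm X^*)'$ and $\bm a=(\bm\beta',-1)'$, and define $\wt{\bm S}$ and $\wt{\bm a}$ in the same way. Since $\bm a'\bm S=0$, the function $\phi_{\bm S}$ is constant along the direction $\bm a$. Likewise $\phi_{\wt{\bm S}}$ is constant along $\wt{\bm a}$. Observational equivalence means that
\begin{align}
\phi_{\bm S}(\bm s)\prod_{j\leq n}\phi_{\eta_j}(s_j)=\phi_{\wt{\bm S}}(\bm s)\prod_{j\leq n}\phi_{\wt\eta_j}(s_j),\qquad\bm s\in\R^n. \label{eq:oe}
\end{align}
Near the origin put $g_j=\ln\phi_{\wt\eta_j}-\ln\phi_{\eta_j}$, so that $\sum_jg_j(s_j)=\ln\phi_{\bm S}(\bm s)-\ln\phi_{\wt{\bm S}}(\bm s)$. Differentiating along $\bm a$ and $\wt{\bm a}$ gives $\sum_ja_j\wt a_jg_j''(s_j)=0$. Each $g_j''$ is therefore constant, and $g_j(t)=d_jt^2/2$ with $d_j=\operatorname{Var}(\eta_j)-\operatorname{Var}(\wt\eta_j)$. Let $\bm D=\diag(d_1,\ldots,d_n)$ and $\rho_{\bm V}(\bm s)=\phi_{\bm V}(\bm s)\exp(\bm s'\bm\Sigma_{\bm V}\bm s/2)$. We obtain
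\begin{align}
\bm\Sigma_{\wt{\bm S}}=\bm\Sigma_{\bm S}+\bm D,\qquad\text{and}\qquad\rho_{\wt{\bm S}}=\rho_{\bm S}\ \text{ near the origin.} \label{eq:rho}
\end{align}
Multiplying the first equation by $\wt{\bm a}$ gives \eqref{eq:d}. Setting $s_n=0$ in the second completes the local form of \eqref{eq:transfer}.

If $\Theta$ lies in no affine hyperplane then $n$ of the vectors $\wt{\bm a}$ span $\R^n$. By \eqref{eq:rho} the derivative of $\rho_{\bm S}$ along each of them vanishes near the origin. So $\rho_{\bm S}=1$ near the origin, and $\bm S$ is normal because it has the moments of a normal vector. \qed

\subsection{Three lemmas on Fourier transforms}

We extend a weight $\omega$ to an even function. It is subadditive and grows at most linearly, and $\omega(x)/\ln x\to\infty$. Subadditivity gives
\begin{align}
e^{-3\omega(x)}e^{-3\omega(y)}\leq e^{-3\omega(x-y)}\leq e^{-3\omega(x)}e^{3\omega(y)}. \label{eq:sub}
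\end{align}
Since $x\omega'(x)$ increases, $\omega(\Lambda x)-\omega(x)$ is nondecreasing in $x>0$ when $\Lambda\geq1$. Hence
\begin{align}
e^{-3\omega(\Lambda x)}\leq e^{3\omega(1)-3\omega(\Lambda)}e^{-3\omega(x)},\qquad|x|\geq1,\ \Lambda\geq1. \label{eq:scale}
\end{align}
Define $x_1<x_2<\cdots$ by $x_m\omega'(x_m)=m$. By Tonelli's theorem, $\sum_m1/x_m=\int_0^\infty\lfloor y\omega'(y)\rfloor y^{-2}dy$ and $\mathcal I(\omega)=\omega(1)+\int_1^\infty\omega'(y)y^{-1}dy$. Thus $\sum_m1/x_m$ is finite if and only if $\mathcal I(\omega)$ is.

The first two lemmas adapt classical facts to our setting.

\begin{lma}\label{lma:qa}
Let $\mathcal I(\omega)=\infty$ and suppose that $c\bm V$ has $\omega$-light coordinates for some $c>0$. Then $\phi_{\bm V}$ is nonzero on a dense set. If $\phi_{\wt{\bm V}}(\bm s)=\phi_{\bm V}(\bm s)e^{\bm s'\bm D\bm s/2}$ near the origin, with $\bm D$ real and diagonal, then this holds for all $\bm s$.
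\end{lma}

\begin{proof}
Let $V$ be scalar and $\omega$-light. The function $x^me^{-\omega(x)}$ is maximized at $x_m$, so $|\phi_V^{(m)}|\leq E|V|^m\leq Cx_m^m$, where $x_m$ increases and $\sum1/x_m=\infty$. By the Denjoy--Carleman theorem \citep[Theorem 1.3.8]{hormander}, a function with such derivative bounds that vanishes on an interval vanishes identically. So $\phi_V$ vanishes on no interval. Also $\sum_m(E[V^{2m}])^{-1/(2m)}=\infty$. By Carleman's criterion the distribution of $V$ is determined by its moments, and hence by $\phi_V$ near zero.

Both conclusions apply to every $\bm s'\bm V$, since a small multiple of it is $\omega$-light. This proves the first claim. For the second, write $\bm D=\bm D_+-\bm D_-$ with $\bm D_\pm\succeq\bm0$. Add an independent $N(\bm0,\bm D_+)$ vector to $\wt{\bm V}$ and an independent $N(\bm0,\bm D_-)$ vector to $\bm V$. The two sums have the same characteristic function near the origin, and the second satisfies the hypothesis on $\bm V$. Their projections therefore have the same distributions.
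\end{proof}

\begin{lma}\label{lma:cut}
Let $\mathcal I(\omega)<\infty$.
\begin{enumerate}[(i)]
\item There is a smooth even function $\psi$ that equals $1$ on $[-1,1]$, is positive on $(-2,2)$, vanishes elsewhere, and satisfies $|\check\psi|\leq Ce^{-8\omega}$.
\item There is an even probability density $f$ with $C^{-1}e^{-3\omega}\leq f\leq Ce^{-3\omega}$ whose characteristic function $\chi$ vanishes outside $[-1,1]$.
\item For $\bar\tau>0$ there is $c_0\in(0,1)$ such that $c_0f\leq f*N(0,\sigma^2)\leq f/c_0$ for all $\sigma^2\in[0,\bar\tau]$.
\item Write $f_\Lambda(x)=\Lambda f(\Lambda x)$ and $\check\psi_\Lambda(x)=\Lambda\check\psi(\Lambda x)$. For $M\geq1$ there is $C(M)$ such that $|f_\Lambda*\check\psi_M|\leq C(M)f$ for all $\Lambda\geq1$.
\end{enumerate}
\end{lma}

\begin{proof}
Part (i) is Ingham's construction. Define $x_m$ from the weight $8\omega$. Choose $l_m>0$ with $\sum l_m=1/2$ and $l_m=1/x_m$ for all large $m$. Let $\psi(t)=P(|t-\sum l_mU_m|\leq3/2)$, where the $U_m$ are independent and uniform on $[-1,1]$. The sum has a continuous distribution with support $[-1/2,1/2]$, which gives the stated values of $\psi$. For $x\geq1$,
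\begin{align*}
|\check\psi(x)|=\Big|\frac{\sin(3x/2)}{\pi x}\prod_m\frac{\sin(l_mx)}{l_mx}\Big|
&\leq\frac Cx\prod_m\min\Big(1,\frac{x_m}x\Big)\\
&=\frac Cx\exp\Big(-\int_0^x\frac{\lfloor8y\omega'(y)\rfloor}ydy\Big)\leq Ce^{-8\omega(x)} .
\end{align*}
This decay also makes $\psi$ smooth.

For (ii), the function $\check\psi(x/4)^2$ is nonnegative, is at most $Ce^{-4\omega(x)}$, and has Fourier transform supported in $[-1,1]$. Convolve it with $e^{-3\omega}$ and normalize. The bounds in (ii) and (iii) follow from \eqref{eq:sub}.

For (iv), subadditivity gives $e^{3\omega}|f_\Lambda*\check\psi_M|\leq(e^{3\omega}f_\Lambda)*(e^{3\omega}|\check\psi_M|)$. The second factor is bounded and integrable. The first has integral at most $e^{3\omega(1)}$ over $[-1,1]$. Outside $[-1,1]$ it is at most $C\Lambda e^{-3\omega(\Lambda)}$ by \eqref{eq:scale}, which is bounded in $\Lambda$.
\end{proof}

When $\mathcal I(\omega)<\infty$ we fix $\psi$, $f$ and $\chi$ as above, and a constant $C_0$ such that $|\check\psi|\leq C_0f$ on $\R$ and $C_0f\geq2$ on $[-1,1]$. The third lemma supplies an envelope that is in focus throughout a given interval of times and is as flat as we like away from it.

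\begin{lma}\label{lma:focus}
Let $\mathcal I(\omega)<\infty$, $c\in\R$, $r>0$, $\bar\tau>0$ and $0<\gamma<1$. For every sufficiently large $T$ there is a smooth even function $h:\R\to\C$, nonzero exactly on a bounded open interval, such that the functions
\[
h^{\tau}(t)=h(t)e^{\zeta\tau t^2/2},\qquad\zeta=1/(1+iT),
\]
have the following properties.
\begin{enumerate}[(i)]
\item $|(h^\tau)^\vee|\leq C_0f$ for $\tau\in[0,\bar\tau]$.
\item $|(h^\tau)^\vee|\leq\gamma C_0f$ for $\tau\in[0,\bar\tau]$ with $|\tau-c|\geq2r$.
\item $\|h^\tau(t)e^{-\lambda t}\|_*\geq1/2$ for $|\tau-c|\leq r$ and all $\lambda\in\C$.
\end{enumerate}
\end{lma}

\begin{proof}
Throughout, $\tau$ ranges over the compact set $[0,\bar\tau]\cup[c-r,c+r]$. Let $\theta=r\gamma^2/4$. Choose finitely many points $\tau_1,\tau_2,\ldots$ in $[c-r,c+r]$ so that every point of this interval is within $\theta$ of one of them, and let
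\[
g_m(t)=\sqrt{2\pi\theta}\,e^{-(\theta-i\tau_m)t^2/2}.
\]
The inverse transform of $g_m(t)e^{-i\tau t^2/2}$ is $\sqrt{\theta/q}\,e^{-x^2/(2q)}$, where $q=\theta+i(\tau-\tau_m)$. It tends to zero as $|x|\to\infty$, uniformly in $\tau$, and its largest modulus is $(1+(\tau-\tau_m)^2/\theta^2)^{-1/4}$. The maximum of these heights over $m$ is at most $1$. It is at least $2^{-1/4}$ if $|\tau-c|\leq r$, and at most $\gamma/2$ if $|\tau-c|\geq2r$.

Let $H_0(t)=\sum_m2\cos(mLt)g_m(t)$. The cosine replaces the $m$-th inverse transform by two copies centered at $\pm mL$. As $L\to\infty$ the copies separate, so $\|H_0e^{-i\tau t^2/2}\|_*$ converges to the maximum height, uniformly in $\tau$. We can therefore fix $L$ such that $F=H_0e^{-i\tau t^2/2}$ satisfies
\begin{align}
\|F\|_*<2\ \text{ always},\qquad\|F\|_*>\tfrac12\ \text{ if }|\tau-c|\leq r,\qquad\|F\|_*<\gamma\ \text{ if }|\tau-c|\geq2r. \label{eq:three}
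\end{align}
By compactness, and because $\|\cdot\|_*\leq\|\cdot\|_{L^1}$, these inequalities survive any change of $F$ that is uniformly small in $L^1$.

The smooth curve $t\mapsto-H_0(t)e^{t^2}$ has area zero in $\C$. So there are arbitrarily small $z\in\C$ for which $H_0(t)+ze^{-t^2}$ has no real zero. For such a $z$ put
\[
H(t)=\psi(t/N)\big(H_0(t)+ze^{-t^2}\big),\qquad F_{T,\tau}(t)=H(t)e^{T\zeta\tau t^2/2}.
\]
The function $H$ is even and is nonzero exactly on $(-2N,2N)$. Fix $z$ small and $N\geq1$ large so that $He^{-i\tau t^2/2}$ satisfies \eqref{eq:three}. Since $T\zeta\to-i$ and $H$ has compact support, $F_{T,\tau}$ satisfies \eqref{eq:three} for all large $T$. Define $h(t)=T^{-1/2}H(t/\sqrt T)$. Then $(h^\tau)^\vee(x)=\check F_{T,\tau}(\sqrt Tx)$, so (i) and (ii) hold on $[-1,1]$, and (iii) holds for $\lambda=0$.

For large $T$, $F_{T,\tau}$ is $\psi(t/N)$ times a finite linear combination, with fixed coefficients, of functions $e^{-qt^2+iyt}$. Here the $y$ are fixed real numbers and the $q$ stay in a compact subset of $\{\operatorname{Re}q>0\}$. Hence $\check F_{T,\tau}$ is the convolution of $\check\psi_N$ with a function that has a Gaussian bound, uniformly in $T$ and $\tau$. By \eqref{eq:sub}, $|\check F_{T,\tau}|\leq Ce^{-3\omega}$ with $C$ independent of $T$ and $\tau$. By \eqref{eq:scale}, $|\check F_{T,\tau}(\sqrt Tx)|\leq\gamma C_0f(x)$ for $|x|\geq1$ once $T$ is large. This completes (i) and (ii).

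Finally, $(h^\tau)^\vee$ extends to an even entire function that is bounded on horizontal strips. The inverse transform of $h^\tau(t)e^{-\lambda t}$ is $x\mapsto(h^\tau)^\vee(x-i\lambda)$. By evenness, $|(h^\tau)^\vee|$ has the same supremum on the two horizontal lines at heights $\pm\operatorname{Re}\lambda$. By the three lines theorem this is at least its supremum on the real axis, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}

For $\bm s\in\R^n$ we write $\bm u=(s_1,\ldots,s_p)'$ and $w=s_1+\cdots+s_n$.

\medskip\noindent\textbf{Step 1: Choice of the bands.}
Fix $\bar\tau$ such that $1/\beta_j\leq\bar\tau$ for all $j$ and all $\bm\beta\in K$, and take $c_0$ from Lemma \ref{lma:cut}(iii). The set $\{(1/\beta_1,\ldots,1/\beta_p):\bm\beta\in K\}$ is compact. Cover its complement in $\R^p$ by cubes $\prod_j[c_{\ell j}-r_\ell,c_{\ell j}+r_\ell]$, $\ell=1,2,\ldots$, with $r_\ell>0$ and
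\begin{align}
\max_{j\leq p}|1/\beta_j-c_{\ell j}|\geq2r_\ell\qquad\text{for all }\bm\beta\in K. \label{eq:far}
\end{align}
Let $q_\ell$ run periodically through $2,\ldots,n+1$, and let $M_1=n$. Given $M_\ell$, choose in the following order:
\begin{enumerate}[(a)]
\item $\delta_\ell>0$ with $2C_0\delta_\ell\max\{C(M_\ell),1/c_0\}\leq2^{-\ell-1}$;
\item $\gamma_\ell\in(0,1)$ so small that $\kappa_\ell=\delta_\ell^{p+2}/\gamma_\ell$ satisfies $2^{-p}\check\psi(0)\kappa_\ell>(C_0M_\ell)^n$;
\item a common $T_\ell$, with $\zeta_\ell=1/(1+iT_\ell)$, and functions $h_{\ell j}$, $j\leq p$, from Lemma \ref{lma:focus} applied to $(c_{\ell j},r_\ell,\bar\tau,\gamma_\ell)$, and put $h_{\ell n}=\psi$;
\item $\Lambda_\ell\geq M_\ell$ such that all the $h_{\ell j}$ vanish outside $[-\Lambda_\ell/n,\Lambda_\ell/n]$;
\item $R_\ell\geq10\Lambda_\ell$ such that $e^{-R_\ell}\leq\kappa_\ell|\zeta_\ell|^{(p-1)/2}\prod_{j\leq n}|h_{\ell j}(0)|$.
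\end{enumerate}
Then set $\bm\xi_\ell=R_\ell(1,q_\ell,\ldots,q_\ell^{p})'$. Let $\bm u_\ell$ consist of its first $p$ coordinates, and let $w_\ell=\bm1'\bm\xi_\ell$ and $M_{\ell+1}=w_\ell+2\Lambda_\ell$.

\medskip\noindent\textbf{Step 2: A structure for each $\bm\beta\in K$.}
Put $\tau_j=1/\beta_j$ and $\sigma_j^2=\bar\tau-\tau_j$ for $j\leq p$, and $\tau_n=\sigma_n^2=0$. For each $\ell$, use \eqref{eq:far} to select one index $j\leq p$ with $|\tau_j-c_{\ell j}|\geq2r_\ell$. Set $\alpha_{\ell j}=\delta_\ell/\gamma_\ell$ for that index and $\alpha_{\ell j}=\delta_\ell$ for all other $j\leq n$. Write $h_{\ell j}^\tau(t)=h_{\ell j}(t)e^{\zeta_\ell\tau t^2/2}$. By Lemma \ref{lma:focus}(i)--(ii),
\begin{align}
\delta_\ell\prod_{j\leq n}\alpha_{\ell j}=\kappa_\ell,\qquad\alpha_{\ell j}\big|(h_{\ell j}^{\tau_j})^\vee\big|\leq C_0\delta_\ell f\quad(j\leq n). \label{eq:amp}
\end{align}
Give $\eta_j$ the density
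\[
\big(f*N(0,\sigma_j^2)\big)(x)+2\sum_\ell\alpha_{\ell j}\operatorname{Re}\big[e^{-i\xi_{\ell j}x}(h_{\ell j}^{\tau_j})^\vee(x)\big].
\]
By (a) and \eqref{eq:amp} this function lies between $c_0f/2$ and $Cf$. Its Fourier transform is
\begin{align}
\phi_{\eta_j}(t)=\chi(t)e^{-\sigma_j^2t^2/2}+\sum_\ell\alpha_{\ell j}\Big[h_{\ell j}^{\tau_j}(t-\xi_{\ell j})+\overline{h_{\ell j}^{\tau_j}(-t-\xi_{\ell j})}\Big]. \label{eq:err}
\end{align}
Only the first term is nonzero near $t=0$. So we have defined an $\omega$-light probability distribution with mean zero.

Write $\bm Q_{\bm\beta}=\bm A\bm A'$ with $\bm A$ of size $p\times(p-1)$, so that $\bm\beta'\bm A=\bm0$. Let $g$ be the standard normal density on $\R^{p-1}$. Give $(\bm Z,U)$ the density whose value at $(\bm z,x)$ is
\begin{align*}
g(\bm z)\Big[f(x)&+2C_0\sum_\ell\delta_\ell\big(f_{\Lambda_\ell}-f_{\Lambda_\ell}*\check\psi_{M_\ell}\big)(x)\\
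&+2\sum_\ell\delta_\ell\check\psi_{\Lambda_\ell}(x)\cos\big(w_\ell x+\bm u_\ell'\bm A\bm z+\tfrac12T_\ell\bm z'\bm z\big)\Big].
\end{align*}
The series converge in $L^1$. The terms $2C_0\delta_\ell f_{\Lambda_\ell}$ dominate the cosine terms, and by (a) the convolution terms sum to at most $f/2$ in absolute value. So the bracket lies between $f/2$ and $2f+4C_0\sum_\ell\delta_\ell f_{\Lambda_\ell}$ almost everywhere. With $\bm G=\bm A\bm Z$, a Gaussian integral gives
\begin{align}
E[e^{i\bm u'\bm G+iwU}]&=e^{-\bm u'\bm Q_{\bm\beta}\bm u/2}\Big[\chi(w)+2C_0\sum_\ell\delta_\ell\,\chi\Big(\frac w{\Lambda_\ell}\Big)\Big(1-\psi\Big(\frac w{M_\ell}\Big)\Big)\Big]\nonumber\\
&\quad+\sum_\ell\Big[F_\ell(\bm u,w)+\overline{F_\ell(-\bm u,-w)}\Big], \label{eq:reg}\\
F_\ell(\bm u,w)&=\delta_\ell\,\zeta_\ell^{(p-1)/2}\,\psi\Big(\frac{w-w_\ell}{\Lambda_\ell}\Big)\exp\Big(-\frac{\zeta_\ell}2(\bm u-\bm u_\ell)'\bm Q_{\bm\beta}(\bm u-\bm u_\ell)\Big).\nonumber
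\end{align}
Both sums vanish for $|w|\leq1$, so the total mass is one and the means are zero. Let $\bm X^*=\bm G+U\bm1$, and take $\bm X^*$ and the errors to be mutually independent. The matrix $(\bm A,\bm1)$ is nonsingular, so $\bm X^*$ has a positive density. Its coordinates are $\omega$-light by the upper bound on the bracket, subadditivity, and $\int f_\Lambda e^\omega\leq\int fe^\omega$.

\medskip\noindent\textbf{Step 3: The distribution of $\bm W$ does not depend on $\bm\beta$.}
Since $\bm\beta'\bm X^*=U$, $\phi_{\bm W}(\bm s)$ is the product of \eqref{eq:reg} and $\prod_j\phi_{\eta_j}(s_j)$. Define the intervals
\[
I_{0j}=[-1,1],\qquad I_{\pm\ell,j}=\pm\xi_{\ell j}+[-\Lambda_\ell/n,\Lambda_\ell/n]\quad(\ell\geq1),
\]
which are disjoint for each $j$. By \eqref{eq:err}, $\phi_{\bm W}(\bm s)=0$ unless each $s_j$ lies in some $I_{\ell_j,j}$. Suppose it does, and let $\ell=\max_j|\ell_j|$. Then $\sum_j|s_j|\leq M_{\ell+1}$, so all terms of \eqref{eq:reg} with index above $\ell$ vanish. If $\ell=0$ then \eqref{eq:key} gives
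\begin{align}
\phi_{\bm W}(\bm s)=\chi(w)\exp\Big(\frac12(\bm1'\bm u)^2-\frac{\bar\tau}2\bm u'\bm u\Big)\prod_{j\leq n}\chi(s_j),\qquad\bm s\in[-1,1]^n. \label{eq:base}
\end{align}

If $\ell\geq1$, let $e_j$ be the sign of $\ell_j$ when $|\ell_j|=\ell$, and zero otherwise. Then $w$ is within $M_\ell+\Lambda_\ell\leq2\Lambda_\ell$ of $R_\ell\sum_je_jq_\ell^{j-1}$. The last sum is a nonzero integer because $q_\ell\geq2$, so $|w|\geq8\Lambda_\ell$. Apart from the two terms containing $F_\ell$, the remaining terms of \eqref{eq:reg} are supported in $|w|\leq\Lambda_\ell$ and therefore vanish. Those two terms also vanish unless all $e_j=1$ or all $e_j=-1$, since otherwise $|w\pm w_\ell|\geq8\Lambda_\ell$. If all $e_j=1$ then $|w-w_\ell|\leq\Lambda_\ell$, so only $F_\ell(\bm u,w)$ remains and its factor $\psi$ equals one. By \eqref{eq:key} and \eqref{eq:amp},
\begin{align}
\phi_{\bm W}(\bm s)=\kappa_\ell\,\zeta_\ell^{(p-1)/2}\exp\Big(\frac{\zeta_\ell}2(\bm1'\bm v)^2\Big)\prod_{j\leq n}h_{\ell j}(s_j-\xi_{\ell j}),\qquad\bm v=\bm u-\bm u_\ell. \label{eq:band}
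\end{align}
Let $B_\ell$ be the open box on which the right side is nonzero. We have shown that $\phi_{\bm W}$ is given by \eqref{eq:base} on $[-1,1]^n$, by \eqref{eq:band} on $B_\ell$, by conjugate symmetry on $-B_\ell$, and is zero elsewhere. None of this involves $\bm\beta$. This proves (ii) and $K\subset\Theta$.

\medskip\noindent\textbf{Step 4: There is no normal component.}
Suppose that $\bm W$ has a normal component with covariance matrix $\bm\Gamma\neq\bm0$. By (e),
\[
e^{-R_\ell}\leq|\phi_{\bm W}(\bm\xi_\ell)|\leq e^{-\bm\xi_\ell'\bm\Gamma\bm\xi_\ell/2}.
\]
The vectors $(1,q,\ldots,q^p)'$, $q=2,\ldots,n+1$, form a basis of $\R^n$. So there is $c>0$ with $\bm\xi_\ell'\bm\Gamma\bm\xi_\ell\geq cR_\ell^2$ for infinitely many $\ell$. This is impossible because $R_\ell\to\infty$, which proves (iii).

\medskip\noindent\textbf{Step 5: The form of a competing structure.}
Consider any structure that generates this distribution, and mark its elements with tildes. Its unobservables have all moments, being independent summands of the coordinates of $\bm W$. Their characteristic functions are therefore smooth.

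By \eqref{eq:base}, $\partial^2\ln\phi_{\bm W}/\partial s_1\partial s_n=(\ln\chi)''(w)$ near the origin. In the competing structure this mixed derivative is constant along $\wt{\bm a}=(\wt{\bm\beta}',-1)'$. If $\bm1'\wt{\bm\beta}\neq1$ then $(\ln\chi)''$ is constant near zero. Then $f$ is normal, although $\chi$ has compact support. Hence $\bm1'\wt{\bm\beta}=1$.

Put $\wt U=\wt{\bm\beta}'\wt{\bm X}^*$, $\wt{\bm G}=\wt{\bm X}^*-\wt U\bm1$ and $\Phi(\bm u,w)=E[e^{i\bm u'\wt{\bm G}+iw\wt U}]$. Then $\wt{\bm\beta}'\wt{\bm G}=0$ and
\begin{align}
\phi_{\bm W}(\bm s)=\Phi(\bm u,w)\prod_{j\leq n}\phi_{\wt\eta_j}(s_j). \label{eq:comp}
\end{align}
As functions of $\bm s$, both $w$ and $\Phi(\bm u,w)$ are constant along $\wt{\bm a}$.

Let $B_0$ be a small open cube around the origin on which $\phi_{\bm W}\neq0$, and put $\zeta_0=1$ and $\bm u_0=\bm0$. Fix $\ell\geq0$ and let $\bm v=\bm u-\bm u_\ell$. On the box $B_\ell$ each factor of \eqref{eq:comp} is nonzero and has a smooth logarithm. By \eqref{eq:base} or \eqref{eq:band},
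\[
\ln\Phi(\bm u,w)=\frac{\zeta_\ell}2(\bm1'\bm v)^2+g_0(w)+\sum_{j\leq n}g_j(s_j)
\]
for some smooth functions $g_j$. Differentiating along $\wt{\bm a}$ gives
\[
\sum_{j\leq p}\big(\zeta_\ell v_j+\wt\beta_jg_j'(s_j)\big)-g_n'(s_n)=0.
\]
The $n$ terms depend on separate variables, so each is constant. Thus $g_n$ is affine, and for $j\leq p$ the function $g_j$ is $-\zeta_\ell v_j^2/(2\wt\beta_j)$ plus an affine function. Substituting $s_n=w-\bm1'\bm u$, we find on $B_\ell$ that
\begin{align}
\Phi(\bm u,w)=m_\ell(w)\exp\Big(-\frac{\zeta_\ell}2\bm v'\wt{\bm Q}\bm v+\bm\lambda_\ell'\bm v\Big),\qquad\wt{\bm Q}=\diag(1/\wt\beta_j)-\bm1\bm1', \label{eq:form}
\end{align}
for a function $m_\ell$ and a constant vector $\bm\lambda_\ell\in\C^p$. Since $\wt{\bm Q}\wt{\bm\beta}=\bm0$, constancy along $\wt{\bm a}$ gives $\bm\lambda_\ell'\wt{\bm\beta}=0$.

Taking $\ell=0$ and $w=0$ shows that $\wt{\bm G}$ has a normal characteristic function near the origin, so $\wt{\bm G}\sim N(\bm0,\wt{\bm Q})$. The diagonal of $\wt{\bm Q}$ is then nonnegative, which forces $\wt{\bm\beta}\in\Delta$. Normality of $\wt{\bm G}$ also makes $\Phi(\cdot,w)$ an entire function for each real $w$. This has two consequences.
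\begin{enumerate}[(A)]
\item If $w=\bm1'\bm s$ for some $\bm s\in B_\ell$, then \eqref{eq:form} holds for an open set of $\bm u$, and hence for all $\bm u\in\R^p$.
\item If $\phi_{\bm W}$ vanishes near $\bm s$ and $\prod_j\phi_{\wt\eta_j}(s_j)\neq0$, then $\Phi(\cdot,w)$ vanishes on an open set, and hence identically.
\end{enumerate}

\medskip\noindent\textbf{Step 6: Coefficients outside $K$ are excluded.}
Suppose that $\wt{\bm\beta}\notin K$. By Step 1 there is $\ell\geq1$ with $|1/\wt\beta_j-c_{\ell j}|\leq r_\ell$ for all $j\leq p$. Define $\bm V\in\R^n$ by $V_j=\wt U+\wt\eta_j$, and let
\[
\Psi(\bm s,\bm y)=E[e^{i\bm s'\bm V+i\bm y'\wt{\bm G}}]=\Phi(\bm y,w)\prod_{j\leq n}\phi_{\wt\eta_j}(s_j).
\]
The individual factors on the right need not be determined by the data, but their product is tightly constrained. By (B), $\Psi(\bm s,\cdot)=0$ whenever $\bm s$ is outside the support of $\phi_{\bm W}$. For $\bm s\in B_\ell$ we have $\Psi(\bm s,\bm y)=\phi_{\bm W}(\bm s)\Phi(\bm y,w)/\Phi(\bm u,w)$. By (A) and \eqref{eq:band} this is
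\begin{align}
\Psi(\bm s,\bm y)&=\kappa_\ell\,J(\bm y-\bm u_\ell)\,\psi(s_n-\xi_{\ell n})\prod_{j\leq p}H_j(s_j-\xi_{\ell j}), \label{eq:Psi}
\end{align}
where
\[
H_j(t)=h_{\ell j}^{1/\wt\beta_j}(t)\,e^{-\lambda_{\ell j}t},\qquad J(\bm y)=\zeta_\ell^{(p-1)/2}\exp\Big(-\frac{\zeta_\ell}2\bm y'\wt{\bm Q}\bm y+\bm\lambda_\ell'\bm y\Big).
\]

We claim that $J$ is the Fourier transform of a complex measure with total variation at least one. Write $\wt{\bm Q}=\wt{\bm A}\wt{\bm A}'$ with $\wt{\bm A}$ of size $p\times(p-1)$ and full rank. Since $\bm\lambda_\ell'\wt{\bm\beta}=0$, we have $\bm\lambda_\ell=\wt{\bm A}\bm\mu$ for some $\bm\mu\in\C^{p-1}$. The measure is the image, under the injective map $\bm z\mapsto\wt{\bm A}\bm z$, of the complex density
\[
(2\pi)^{-(p-1)/2}\exp\Big(\frac{1+iT_\ell}2(\bm\mu-i\bm z)'(\bm\mu-i\bm z)\Big).
\]
The modulus of this density integrates to $\exp\big((1+T_\ell^2)\|\operatorname{Re}\bm\mu\|^2/2\big)\geq1$, which proves the claim. Translating the argument of $J$ by $\bm u_\ell$ does not change the total variation.

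Fix $\bm x\in\R^n$. Multiply $\Psi(\bm s,\bm y)$ by
\[
(2\pi)^{-n}e^{-i(\bm s-\bm\xi_\ell)'\bm x}\prod_{j\leq n}\psi\big((s_j-\xi_{\ell j})/\Lambda_\ell\big)
\]
and integrate over $\bm s$. The product of cutoffs equals one on $B_\ell$. Its support meets the support of $\phi_{\bm W}$ only in the closure of $B_\ell$, as is seen from the first coordinate. By \eqref{eq:Psi} and Fubini's theorem,
\[
E\Big[e^{i\bm y'\wt{\bm G}}\,e^{i\bm\xi_\ell'\bm V}\prod_{j\leq n}\check\psi_{\Lambda_\ell}(x_j-V_j)\Big]=\kappa_\ell\,J(\bm y-\bm u_\ell)\,\check\psi(x_n)\prod_{j\leq p}\check H_j(x_j).
\]
As a function of $\bm y$, the left side is the Fourier transform of a complex measure with total variation at most $E\prod_j|\check\psi_{\Lambda_\ell}(x_j-V_j)|$. Comparing total variations and using $|\check\psi|\leq C_0f$,
\begin{align*}
\kappa_\ell\,|\check\psi(x_n)|\prod_{j\leq p}|\check H_j(x_j)|&\leq C_0^n\,E\Big[\prod_{j\leq n}f_{\Lambda_\ell}(x_j-V_j)\Big]\\
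&=\frac{C_0^n}{(2\pi)^n}\int e^{-i\bm s'\bm x}\,\Psi(\bm s,\bm0)\prod_{j\leq n}\chi(s_j/\Lambda_\ell)\,d\bm s .
\end{align*}
The integrand has modulus at most one. It vanishes outside $[-\Lambda_\ell,\Lambda_\ell]^n$ and outside the support of $\phi_{\bm W}$, and therefore outside $[-M_\ell,M_\ell]^n$. So the right side is at most $(C_0M_\ell)^n$. Set $x_n=0$ and take the supremum over $x_1,\ldots,x_p$. Lemma \ref{lma:focus}(iii) gives $\|H_j\|_*\geq1/2$ for every $j\leq p$, so
\[
2^{-p}\check\psi(0)\kappa_\ell\leq(C_0M_\ell)^n.
\]
This contradicts (b). Hence $\Theta=K$. \qed

\subsection{Proof of Theorem \ref{th:light}}

\noindent\textbf{(i)} We use the notation of Section \ref{ap:local}. Suppose first that the regressors are $\omega$-light. Lemma \ref{lma:qa} applies to $\bm S$, so $\rho_{\wt{\bm S}}=\rho_{\bm S}$ everywhere and $\phi_{\bm S}$ is nonzero on a dense set. Cancel it from \eqref{eq:oe}, extend by continuity, and restrict to the coordinate axes. This gives \eqref{eq:transfer}.

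Suppose instead that $\eta_j$ is $\omega$-light for all $j\neq j_0$. Lemmas \ref{lma:local} and \ref{lma:qa} give \eqref{eq:transfer} for these errors and allow us to cancel them from \eqref{eq:oe}:
\begin{align}
\phi_{\bm S}(\bm s)\,\phi_{\eta_{j_0}}(s_{j_0})=\phi_{\wt{\bm S}}(\bm s)\,\phi_{\wt\eta_{j_0}}(s_{j_0})\exp\Big(\frac12\sum_{j\neq j_0}d_js_j^2\Big). \label{eq:one}
\end{align}
Hence $\rho_{\bm S}=\rho_{\wt{\bm S}}$ on a slab $|s_{j_0}|<r$, where the derivative of $\rho_{\bm S}$ along $\wt{\bm a}$ must vanish. Since $\rho_{\bm S}$ is constant along $\bm a$ and $a_{j_0}\neq0$, that derivative vanishes everywhere. Both functions are now constant along $\wt{\bm a}$, and $\wt a_{j_0}\neq0$, so $\rho_{\bm S}=\rho_{\wt{\bm S}}$ everywhere. Evaluating \eqref{eq:one} on the line $\R\bm a$, where $\phi_{\bm S}=1$, gives \eqref{eq:transfer} for $\eta_{j_0}$.

In both cases $\rho_{\bm S}(\bm s)=\rho_{\bm X^*}(\bm u+\bm\beta s_n)$ is constant along $\wt{\bm a}$, so $\rho_{\bm X^*}$ is constant along $\bm b$. If $\bm b\neq\bm0$ then
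\[
\phi_{\bm X^*}(\bm u+t\bm b)=\phi_{\bm X^*}(\bm u)\,e^{-t^2\bm b'\bm\Sigma_{\bm X^*}\bm b/2}\qquad\text{whenever }\bm u'\bm\Sigma_{\bm X^*}\bm b=0.
\]
So $\bm b'\bm X^*$ is normal and independent of $p-1$ complementary combinations, and $\bm X^*$ has a normal component. Moreover $\bm a'\bm D\bm a=\bm a'\bm\Sigma_{\wt{\bm S}}\bm a=\bm b'\bm\Sigma_{\wt{\bm X}^*}\bm b>0$. Some $d_j$ is therefore positive, and that error has a normal component by \eqref{eq:transfer}.

\medskip\noindent\textbf{(ii)} Let $\mathcal N$ be the linear span of $\bm\beta-\Theta$, and let the columns of the $p\times m$ matrix $\bm C$ be a basis of $\mathcal N^\perp$. By the proof of (i), $\rho_{\bm X^*}(\bm u)=\varrho(\bm C'\bm u)$ for a function $\varrho$ on $\R^m$. The numbers $d$ for which $\phi_{\eta_j}(t)e^{dt^2/2}$ is a characteristic function form a half-line $(-\infty,\bar d_j]$, by L\'evy's continuity theorem and finiteness of the variance. Let $\mathcal P$ be the set of $\wt{\bm\beta}\in\bm\beta+\mathcal N$ with nonzero entries such that the numbers in \eqref{eq:d} satisfy $d_j\leq\bar d_j$ for all $j\leq n$ and $\wt{\bm\Sigma}=\bm\Sigma_{\bm X^*}+\diag(d_1,\ldots,d_p)$ is positive definite. By (i), $\Theta\subset\mathcal P$.

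A vector $\wt{\bm\beta}\in\mathcal P$ belongs to $\Theta$ if and only if $\varrho(\bm C'\bm u)e^{-\bm u'\wt{\bm\Sigma}\bm u/2}$ is a characteristic function. Necessity is (i). For sufficiency, define a structure by \eqref{eq:transfer}. Then $\rho_{\wt{\bm S}}=\rho_{\bm S}$ because $\bm C'\bm b=\bm0$. Also $\bm\Sigma_{\wt{\bm S}}=\bm\Sigma_{\bm S}+\bm D$, because both sides are symmetric, annihilate $\wt{\bm a}$, and have the same leading $p\times p$ block. So \eqref{eq:oe} holds.

Let $\bm\Gamma=\bm\Gamma(\wt{\bm\beta})=(\bm C'\wt{\bm\Sigma}^{-1}\bm C)^{-1}$. The function in the previous paragraph is a characteristic function if and only if $\varrho(\bm z)e^{-\bm z'\bm\Gamma\bm z/2}$ is one. For one direction substitute $\bm u=\wt{\bm\Sigma}^{-1}\bm C\bm\Gamma\bm z$, and for the other use $\wt{\bm\Sigma}\succeq\bm C\bm\Gamma\bm C'$. We conclude that
\begin{align}
\Theta=\{\wt{\bm\beta}\in\mathcal P:\bm\Gamma(\wt{\bm\beta})\in\mathcal T\}, \label{eq:upper}
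\end{align}
where $\mathcal T$ is a set of symmetric $m\times m$ matrices that is closed under adding positive semidefinite matrices. The set $\mathcal P$ and the map $\bm\Gamma$ are semialgebraic. If $m=0$ then $\Theta=\mathcal P$, and if $m=1$ then $\mathcal T$ is an interval. In both cases $\Theta$ is semialgebraic. When $p=2$ the only other case is $\Theta=\{\bm\beta\}$. Semialgebraic sets have finitely many connected components.

\medskip\noindent\textbf{(iii)} We use three standard facts \citep[Chapters 2, 6 and 7]{dries}. A set defined by a first-order formula in polynomials over a field $\mathbb F\subset\R$ can be defined by sign conditions on finitely many polynomials over $\mathbb F$. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is continuously differentiable on a dense open subset.

Suppose that $\Theta_k$ consists of $N>n^2$ points with algebraically independent coordinates. They affinely span $\R^k$, so $m\leq p-k$. The assumed inequality is equivalent to $(p-k)(p-k+1)\leq2k$, so $m(m+1)/2\leq k$. Let $\pi$ be the projection on the first $k$ coordinates. Let $\mathcal Z$ be the set of $\bm x\in\R^k$ for which there is $\bm\theta\in\mathcal P$ such that $\pi(\bm\theta)=\bm x$ and $\bm x$ is an isolated point of
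\[
\pi\big(\{\wt{\bm\beta}\in\mathcal P:\bm\Gamma(\wt{\bm\beta})\succeq\bm\Gamma(\bm\theta)\}\big).
\]
By \eqref{eq:upper} and finiteness of $\Theta_k$, we have $\Theta_k\subset\mathcal Z$.

The set $\mathcal Z$ has empty interior. Otherwise select $\bm\theta(\bm x)$ semialgebraically, and pass to an open subset of $\mathcal Z$ on which $\bm L(\bm x)=\bm\Gamma(\bm\theta(\bm x))$ is continuously differentiable with constant rank. If the rank is below $k$, then $\bm x$ is not isolated in its level set of $\bm L$. If the rank is $k$, then $k=m(m+1)/2$ and $\bm L$ is a local diffeomorphism. In that case $\bm L$ takes the values $\bm L(\bm x)+t\bm I$, for small $t>0$, at points that differ from $\bm x$ and tend to it. Both cases contradict the choice of $\bm\theta(\bm x)$.

Take $\bm C$ in reduced echelon form, and let $\mathbb F$ be the field generated by the entries of $\bm\beta$, $\bm\Sigma_{\bm X^*}$, $\bm C$ and the $\bar d_j$. Its transcendence degree over $\mathbb Q$ is at most $p+p(p+1)/2+m(p-m)+n\leq n^2$. The set $\mathcal Z$ is defined by sign conditions on finitely many nonzero polynomials over $\mathbb F$, and a point of $\mathcal Z$ at which none of them vanishes would be interior. So adjoining one point of $\Theta_k$ raises the transcendence degree by at most $k-1$. Adjoining all of them gives $kN\leq n^2+(k-1)N$, which contradicts $N>n^2$. \qed

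\subsection{Proof of Corollary \ref{co:dich}}

Assume (a). Theorem \ref{th:main} with a two-point set gives (b). For (c), let $K'\subset(0,\infty)^{p-1}$ be nonempty and compact, and choose $L\geq1$ with $L>\bm1'\bm x$ for all $\bm x\in K'$. Apply Theorem \ref{th:main} to the weight $\omega(L\,\cdot)$ and the set $K=\{(\bm x',L-\bm1'\bm x)'/L:\bm x\in K'\}$, and then multiply $Y$ by $L$.

If (a) fails then (b) fails by Theorem \ref{th:light}(i). Also (c) fails by Theorem \ref{th:light}(iii), whose inequality for $k=p-1$ reads $4\leq2p$.

Finally, suppose that $\Theta$ is a finite subset of $(0,\infty)^p$ with more than $n^2$ points and algebraically independent coordinates. It lies in no affine hyperplane, so $\bm X^*$ is normal by Lemma \ref{lma:local}. This contradicts Theorem \ref{th:light}(iii) with $k=p$ and $\omega(x)=x$. \qed

\subsection{Proof of Corollary \ref{co:est}}

In Section \ref{ap:main} use one value of $\bar\tau$ for all $K\subset K_0$. Deleting the sums over $\ell$ from the densities in Step 2 gives a structure whose observable characteristic function is the right side of \eqref{eq:base} on all of $\R^n$. Let $P_0$ be this distribution, which depends on neither $K$ nor $\bm\beta$. The deleted terms have $L^1$ norm at most $C\sum_\ell\delta_\ell$, and the $\delta_\ell$ may be taken as small as we like. This gives the bound on total variation. The boxes $\pm B_\ell$, $\ell\geq1$, miss $[-R,R]^n$ once $R_1$ is large enough, which gives the agreement of the characteristic functions. \qed

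\end{document}
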